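# A short proof of sequence independent cover lifting for 0−1 knapsack problems with nonnegative weights and disjoint cardinality constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we consider 0−1 knapsack sets with nonnegative weights and disjoint cardinality constraints. For minimal cover inequalities that are facet-defining on their support, Zeng and Richard built superadditive lifting functions that are non-dominated and maximal over the possible columns of the variables to be lifted. We give a short, self-contained proof of this theorem that treats all such covers and any number of cardinality constraints at once. The proof never computes the exact lifting function. It obtains both strength properties from one chain of nested intervals. It also yields a function with the same lifting coefficients that is non-dominated and maximal over its entire domain.

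## 1 Introduction

In 1977, Wolsey [6] observed that superadditivity allows the variables of a 0−1 program to be lifted independently of each other. Lifting functions of cover inequalities need not be superadditive, and Gu et al. [3] therefore replaced them with superadditive lower approximations. They also introduced non-dominance and maximality to certify that such an approximation is strong.

In this paper, we study the lifting of cover inequalities for

$$S_r^+=\Big\{x\in\{0,1\}^n:\ \sum_{j\in N}a_jx_j\le b,\ \ \sum_{j\in N_i}x_j\le K_i,\ i=1,\dots,r\Big\}.$$

Here $N=\{1,\dots,n\}$, the sets $N_i\subseteq N$ are pairwise disjoint, the $K_i$ are positive integers, and $0\le a_j\le b$. We write $PS_r^+$ for the convex hull of $S_r^+$.

Zeng and Richard [7] extended the function of Gu et al. to this set. Their main result is that the extension is valid, superadditive, non-dominated and maximal. This is their Theorem 11 when $r=1$, and their Proposition 46 and Theorem 47 for general $r$. For $r=1$, their proof distinguishes seven cases. It derives exact lifting functions, establishes validity by induction, and uses separate case analyses for non-dominance and maximality. It also imports the one-dimensional theorem of [3].

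The same authors later published a general framework [8] and a journal version [9]. Our statement numbers and comparisons refer to [7], as we did not have access to these two texts. Angulo et al. [1] studied multidimensional lifting for mixed knapsack sets with generalized upper bounds. For a single knapsack constraint, Letchford and Souli [4] and Prasad et al. [5] proposed further superadditive functions, the latter by adapting the proof of [3].

Our proof does not distinguish between types of covers and uses no outside result. In particular, we reprove the superadditivity of the function of Gu et al. Several ingredients are borrowed. The one-dimensional function is that of [3]. Certifying strength with a complementary point, through an identity such as Lemma 2(ii), is an idea found in [7, Theorem 17 and Proposition 37], and it resembles the symmetry condition of Gomory and Johnson [2]. Formula (7) is modelled on the expression for the exact lifting function in [7, Theorem 22].

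The simplification comes from three observations. First, the cases of [7] merge once the heaviest item of the cover is set aside. Second, one exchange of items gives both validity and superadditivity. Third, one chain of nested intervals produces all the complementary points. We do not address the separate results of [7, Section 5] on weights of mixed signs.

In Section 2, we define the lifting problem and reduce non-dominance and maximality to a single inequality. In Section 3, we treat the knapsack constraint alone. In Section 4, we state and prove the theorem of Zeng and Richard.

## 2 Lifting for $PS_r^+$

In this section, we introduce the seed inequality and the criteria by which approximations are judged.

### 2.1 Covers and their Exact Lifting Function

For $R\subseteq N$, let $a(R)=\sum_{j\in R}a_j$. Let $C=\{1,\dots,t\}$ be a minimal cover with $a_1\ge\dots\ge a_t$, and let $\lambda=a(C)-b$. Then $t\ge2$ and $0<\lambda\le a_t$. The seed inequality is $\sum_{j\in C}x_j\le t-1$. We define $B_i=N_i\cap\{2,\dots,t\}$, and we always list the elements of a set by increasing index. Our only further assumption is

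$$|B_i|\le K_i\qquad\text{for } i=1,\dots,r. \tag{1}$$

The *generalized covers* of $PS_r^+$ in [7] are the minimal covers whose inequality is facet-defining once the variables outside $C$ are fixed at 0. They all satisfy (1). Indeed, the restricted polytope has dimension $t$, so a facet must contain all $t$ binary points at which the seed inequality is tight. One of these is the incidence vector of $C\setminus\{1\}$.

Let $\mathbb D=\prod_{i=1}^r\{0,\dots,K_i\}$ and $\mathbb X=[0,b]\times\mathbb D$. The column of every variable belongs to

$$\mathbb X_1=[0,b]\times\{0,e_1,\dots,e_r\}.$$

Describing a solution by the set $R$ of cover items it sets to 0, we write the exact lifting function on $\mathbb X$ as

$$\Omega(z,v)=\min\big\{|R|-1:\ R\subseteq C,\ \ a(R)\ge z+\lambda,\ \ |N_i\cap(C\setminus R)|\le K_i-v_i\ \ \forall i\big\}. \tag{2}$$

The choice $R=C$ is always feasible.

### 2.2 Strong Superadditive Approximations

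**Definition 1.** A function $\psi:\mathbb X\to\mathbb R$ is a *superadditive approximation* of $\Omega$ if $\psi\le\Omega$ (validity) and $\psi(\xi)+\psi(\xi')\le\psi(\xi+\xi')$ whenever $\xi,\xi',\xi+\xi'\in\mathbb X$.

Evaluating such a function at the columns of the variables outside $C$ gives valid lifting coefficients. We measure their strength as in [3, 7].

**Definition 2.** Let $\psi$ be a superadditive approximation of $\Omega$ and let $\mathbb Y\subseteq\mathbb X$.

(i) $\psi$ is *non-dominated over* $\mathbb Y$ if every superadditive approximation $\psi'$ with $\psi'\ge\psi$ on $\mathbb Y$ equals $\psi$ on $\mathbb Y$.

(ii) Let $E$ be the set of points of $\mathbb Y$ at which the exact lifting function keeps its value, whichever variables with columns in $\mathbb Y$ are lifted beforehand and in whichever order. Then $\psi$ is *maximal over* $\mathbb Y$ if $\psi=\Omega$ on $E$.

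We show next that one inequality implies both properties.

**Proposition 1.** *Let $\psi$ be a superadditive approximation of $\Omega$, and let $\mathbb Y=[0,b]\times V$ with $0\in V\subseteq\mathbb D$. Assume that for each $(z,v)\in\mathbb Y$ there is $y\in[0,b-z]$ such that*

$$\Omega(z+y,v)\le\psi(z,v)+\psi(y,0). \tag{3}$$

*Then $\psi$ is non-dominated and maximal over $\mathbb Y$.*

*Proof.* Fix $(z,v)\in\mathbb Y$ and take $y$ as in (3). If $\psi'$ is a superadditive approximation with $\psi'\ge\psi$ on $\mathbb Y$, then

$$\psi'(z,v)\le\Omega(z+y,v)-\psi'(y,0)\le\Omega(z+y,v)-\psi(y,0)\le\psi(z,v).$$

This proves non-dominance.

Now lift exactly one variable with column $(y,0)$. Its coefficient is $\Omega(y,0)\ge\psi(y,0)$. Setting it to 1 in the next lifting problem shows that the new lifting function $\Omega_2$ satisfies

$$\Omega_2(z,v)\le\Omega(z+y,v)-\Omega(y,0)\le\psi(z,v)\le\Omega(z,v).$$

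If $(z,v)\in E$, the two ends are equal, and so $\psi(z,v)=\Omega(z,v)$. □

The proof uses the superadditivity of $\psi'$ only inside $\mathbb Y$, with one summand of the form $(y,0)$. It therefore also excludes competitors that satisfy only the reduced superadditivity conditions of [7, Proposition 5].

## 3 Superadditive Approximation for the Knapsack Constraint

In this section, we write the function of Gu et al. in a form that makes its properties quick to verify. Let

$$p_m=a_1+\dots+a_m-\lambda\quad(m=1,\dots,t),\qquad \delta=p_1,\qquad\rho=a_2-\delta.$$

Then $0\le\delta<a_1$, $p_t=b$, $p_2=2\delta+\rho$ and $\rho\le\lambda$. For $u\ge0$, let $\phi(u)=\max\{0,u-\delta\}/\rho$ if $\rho>0$, and let $\phi(u)=0$ otherwise.

Every $z\in[0,b]$ can be written in exactly one way as $z=p_m-u$ with $0\le u<a_m$, namely with $m$ the least index such that $z\le p_m$. We call $m$ the *level* and $u$ the *gap* of $z$, and we define

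$$g(z)=m-1-\phi(u). \tag{4}$$

This is the function of [3], denoted $\theta^*\binom z0$ in [7]. A gap is at most $\delta$ at level 1 and is less than $a_2$ at all other levels. Hence $0\le\phi(u)<1$ for every gap $u$, the function $g$ is nonnegative, and $g=0$ on $[0,\delta]$.

**Lemma 2.**

*(i) If $R\subseteq C$ and $0\le z\le a(R)-\lambda$, then $g(z)\le|R|-1$.*

*(ii) If $y,z\ge0$, $y+z=p_m$ and $\min\{y,z\}<a_m$, then $g(y)+g(z)=m-1$.*

*(iii) The function $g$ is superadditive and non-decreasing on $[0,b]$.*

*Proof.* (i) Since $z\le p_{|R|}$, the level of $z$ is at most $|R|$.

(ii) Assume that $y<a_m$. Then $z$ has level $m$ and gap $y$, so it suffices to show that $g(y)=\phi(y)$. If $y\le\delta$, both sides vanish. Otherwise $\delta<y<a_2$, so $\rho>0$, and $y$ has level 2 and gap $\delta+a_2-y$. Thus $g(y)=1-(a_2-y)/\rho=\phi(y)$.

(iii) Write $y=p_i-u$, $z=p_j-u'$ and $y+z=p_k-w$ in terms of levels and gaps, and let $d=i+j-k-1$. The inequality $g(y)+g(z)\le g(y+z)$ reads

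$$d+\phi(w)\le\phi(u)+\phi(u').$$

It holds when $d<0$, because $\phi(w)<1$. Let $d\ge0$. Since $k\ge\max\{i,j\}$, we have $d+1\le\min\{i,j\}$. Both $p_k-p_i$ and $p_j-p_{d+1}$ are sums of $k-i$ consecutive weights, and the second sum starts no later than the first. Therefore $p_k-p_i\le p_j-p_{d+1}$, which gives

$$u+u'=p_i+p_j-p_k+w\ \ge\ p_{d+1}+w. \tag{5}$$

If $d=0$, then (5) states that $w-\delta\le(u-\delta)+(u'-\delta)$, and so $\phi(w)\le\phi(u)+\phi(u')$.

If $d\ge1$, then $i,j\ge2$. Hence $2a_2>u+u'\ge p_2=\delta+a_2$, that is, $\rho>0$. Moreover, $p_{d+1}\ge p_2+(d-1)\lambda\ge2\delta+d\rho$. By (5),

$$\phi(u)+\phi(u')\ge\frac{u+u'-2\delta}{\rho}\ge d+\frac w\rho\ge d+\phi(w).$$

Finally, a nonnegative superadditive function is non-decreasing. □

## 4 Superadditive Approximation of Lifting Functions in $PS_r^+$

In this section, we first state the theorem of Zeng and Richard. We then build an explicit approximation of $\Omega$ and deduce the theorem from it. We set $g(z)=-\infty$ for $z<0$.

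### 4.1 The Theorem of Zeng and Richard

Let $a_i^*$ be the weight of the first element of $B_i$ if $|B_i|=K_i$, and let $a_i^*=a_1$ otherwise.

**Theorem 3.** *Let $C$ be a minimal cover of $S_r^+$ that satisfies (1). Define*

$$\theta(z,v)=\begin{cases}g(z)&\text{if } v=0,\\[2pt] \max\{g(z),\ g(z-a_i^*)+1\}&\text{if } v=e_i,\\[2pt] \displaystyle\sup\Big\{\sum_{i=1}^r\sum_{k=1}^{v_i}\theta(z_{ik},e_i):\ z_{ik}\ge0,\ \sum_{i,k}z_{ik}=z\Big\}&\text{otherwise.}\end{cases} \tag{6}$$

*Then $\theta$ is a superadditive approximation of $\Omega$ on $\mathbb X$ that is non-dominated and maximal over $\mathbb X_1$.*

For $r=1$, this is [7, Theorem 11], with the same function in all seven cases. Indeed, $a_1^*$ equals $a_1$ if $|C\cap N_1|<K_1$, the largest weight in $C\cap N_1$ if $|C\cap N_1|=K_1$, and $a_2$ if $C\subseteq N_1$ and $|C|=K_1+1$.

For general $r$, it is [7, Proposition 46 and Theorem 47]. On $\mathbb X_1$, formula (68) of [7] coincides with (6). Elsewhere, the last line of (68) omits the constraints with $|C\cap N_i|<K_i$ and can be an empty sum, so we read (68) as ignoring these constraints throughout. They do not affect (6) either: we show below that they have $\theta(\cdot,e_i)=g$, and that such a term can be merged into any other without loss.

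### 4.2 Building a Superadditive Approximation of $\Omega$

For $v\in\mathbb D$, let

$$q_i(v)=\max\{0,\ v_i-(K_i-|B_i|)\}.$$

Every set $R$ feasible in (2) contains at least $q_i(v)$ elements of $B_i$. By (1), $q_i(0)=0$ and $q_i(v)+q_i(v')\le q_i(v+v')$.

Let $F(v)$ consist of the first $q_i(v)$ elements of each $B_i$, and define

$$\omega(z,v)=\max\big\{|U|+g(z-a(U)):\ U\subseteq F(v),\ a(U)\le z\big\}. \tag{7}$$

In particular, $\omega(z,0)=g(z)$.

**Theorem 4.** *Let $C$ be a minimal cover of $S_r^+$ that satisfies (1). Then $\omega$ is a superadditive approximation of $\Omega$, and every $(z,v)\in\mathbb X$ admits $y\in[0,b-z]$ satisfying (3) with $\psi=\omega$. Consequently, $\omega$ is non-dominated and maximal over $\mathbb X$.*

*Proof.* We begin with an exchange property. Suppose that $R\subseteq C$ contains at least $q_i(v)$ elements of each $B_i$. Then every $U\subseteq F(v)$ has a *substitute* in $R$, that is, a set $T\subseteq R$ with $|T|=|U|$ and $a(T)\le a(U)$. To obtain $T$, replace the $k$th element of $B_i$, whenever it lies in $U$, by the $k$th element of $R\cap B_i$.

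*Validity.* Let $R$ be optimal in (2), let $U$ be optimal in (7), and let $T$ be a substitute for $U$ in $R$. Then $0\le z-a(U)\le a(R\setminus T)-\lambda$. By Lemma 2(i),

$$\omega(z,v)=|U|+g(z-a(U))\le|T|+|R\setminus T|-1=\Omega(z,v).$$

*Superadditivity.* Let $U$ and $U'$ be optimal in (7) for $(z,v)$ and $(z',v')$, where $(z+z',v+v')\in\mathbb X$. The set $F(v+v')\setminus F(v)$ contains at least $q_i(v')$ elements of each $B_i$, so it contains a substitute $T$ for $U'$. Using the disjoint union $U\cup T\subseteq F(v+v')$ in (7), and then Lemma 2(iii), we obtain

$$\begin{aligned}\omega(z+z',v+v')&\ge|U|+|T|+g\big(z+z'-a(U)-a(T)\big)\\&\ge|U|+g(z-a(U))+|U'|+g(z'-a(U'))\\&=\omega(z,v)+\omega(z',v').\end{aligned}$$

*Inequality (3).* Fix $(z,v)\in\mathbb X$. For $m=1,\dots,t$, let

$$U_m=F(v)\setminus\{1,\dots,m\},\qquad J_m=[\,a(U_m),\ a(U_m)+p_m\,].$$

The interval $J_m$ is obtained by extending $J_{m-1}$ by $a_m$ at one end: the left end if $m\in F(v)$, and the right end otherwise. Also, $J_t=[0,b]$.

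Let $J_m$ be the first of these intervals that contains $z$. The point $z$ splits it into two parts, of lengths $s=z-a(U_m)$ and $y=p_m-s$. One of these lengths is less than $a_m$. For $m\ge2$, this is because $z\notin J_{m-1}$, and for $m=1$, it is because $p_1<a_1$. Lemma 2(ii) now gives $g(s)+g(y)=m-1$.

The set $R=\{1,\dots,m\}\cup U_m$ satisfies $a(R)-\lambda=z+y$, so that $z+y\le b$. It contains item 1 and $F(v)$, and hence

$$|N_i\cap(C\setminus R)|\le|B_i|-q_i(v)\le K_i-v_i\quad\text{for all } i.$$

Thus $R$ is feasible for $\Omega(z+y,v)$, and

$$\Omega(z+y,v)\le|U_m|+m-1=|U_m|+g(s)+g(y)\le\omega(z,v)+\omega(y,0).$$

The last assertion of the theorem follows from Proposition 1. □

### 4.3 Recovering the Function $\theta$

*Proof of Theorem 3.* We first check that $\theta=\omega$ on $\mathbb X_1$. This is clear for $v=0$. If $|B_i|=K_i$, then $F(e_i)$ is a single item of weight $a_i^*$, and (7) is the second line of (6). If $|B_i|<K_i$, then $F(e_i)=\emptyset$ and $\omega(z,e_i)=g(z)$. The point $a_1$ has level 2 and gap $a_2-\lambda\le\delta$, so $g(a_1)=1$. Hence $g(z-a_1)+1\le g(z)$ by Lemma 2(iii), and $\theta(z,e_i)=g(z)$ as well.

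Since $\omega$ is superadditive, each sum in the last line of (6) is at most $\omega(z,v)$. Therefore $\theta\le\omega\le\Omega$.

Next, we verify that $\theta(z,v)+\theta(z',v')\le\theta(z+z',v+v')$. The last line of (6) is also correct for $v=e_i$, where the decomposition of $z$ has a single piece. If $v$ and $v'$ are both nonzero, concatenate decompositions of $z$ and $z'$. If $v\ne0$ and $v'=0$, add $z'$ to one piece $z_{ik}$ of a decomposition of $z$. This raises the sum by at least $g(z')$, because $\omega$ is superadditive. If $v=v'=0$, use Lemma 2(iii).

Finally, for $(z,v)\in\mathbb X_1$, inequality (3) involves only values of $\psi$ on $\mathbb X_1$. It therefore passes from $\omega$ to $\theta$, and Proposition 1 applies. □

We illustrate the construction on an instance from [7, Example 3].

**Example 1.** Consider the constraints $8x_1+7x_2+6x_3+4x_4+6x_5\le22$ and $x_3+x_4+x_5\le2$, with $C=\{1,2,3,4\}$. Then $(p_1,\dots,p_4)=(5,12,18,22)$, $\delta=5$, $\rho=2$, $F(1)=\{3\}$ and $F(2)=\{3,4\}$. For $v=1$, the intervals are

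$$[6,11]\subset[6,18]\subset[0,18]\subset[0,22].$$

The point $z=5$ first appears in $J_3$, which gives $y=13$. Accordingly, $\omega(5,1)+g(13)=0+2=\Omega(18,1)$.

For $v=2$, we have $\omega(10,2)=2$, attained at $U=\{3,4\}$. In contrast, $\theta(10,2)=1$, because $\theta(\cdot,1)$ vanishes on $[0,5]$ and has maximum 1 on $[0,10]$. So $\theta$ can be dominated outside $\mathbb X_1$. The restriction to $\mathbb X_1$ in Theorem 3, which is also the one used in [7, Definition 3 and Theorem 24], cannot be dropped for $\theta$. □

## 5 Conclusion

In this paper, we gave a self-contained proof of the lifting theorem of Zeng and Richard for knapsack sets with nonnegative weights and any number of disjoint cardinality constraints. It applies to every minimal cover that satisfies the cardinality constraints after its heaviest item is removed. The function $\omega$ used in the proof produces the same cuts as theirs, and it is non-dominated and maximal over its whole domain.

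Theorem 4 uses $g$ only through the three properties in Lemma 2. Any other one-dimensional function with these properties therefore extends to $PS_r^+$ in the same way.
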